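# A short proof of the descent theorem for balanced truncation of adjoint equations

Claude

*Autonomous unpublished manuscript*

De Los Reyes and Stykel gave a condition under which a balanced truncation of the adjoint equation yields a descent direction for a semi-discretized nonlinear optimal control problem. We give a shorter, self-contained proof of their theorem, for an asymptotically stable linear part and a nonstationary control, with the same angle constant. One scalar differential inequality controls the state-dependent terms, and a two-line estimate gives descent. The balanced truncation bound, quoted in the original proof, is also proved. The theorem holds with any valid constants in the adjoint error estimate, and we provide explicit ones. An example shows that the formulas printed in the original proof need a correction; our constants are no larger than the corrected ones.

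**Keywords:** Optimal control, balanced truncation, inexact gradient, descent direction

**AMS Subject Classification:** 49M05; 65K05; 93B11

## 1 Introduction

Gradient methods for the control of evolution equations solve a state equation and an adjoint equation in every iteration. The second equation is linear, which makes it a candidate for balanced truncation [7]. This reduction technique comes with the error bound of Enns [4] and Glover [5], which has been used, for example, in optimization problems with linear dynamics [1].

For nonlinear problems, De Los Reyes and Stykel [3] proposed to reduce only the adjoint equation, with projection matrices computed once from its time-invariant part. Their main result, [3, Theorem 3.4], gives a condition under which the resulting search direction is a descent direction. The proof splits the gradient error into three terms. One is handled by quoting the Enns–Glover bound. Each of the other two requires two Gronwall estimates, one for the adjoint state and one for a difference of states. A chain of inequalities then passes from the exact gradient to the reduced one and back. We know of no other proof.

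In this paper we keep the splitting and simplify the rest in two ways. First, a single scalar function majorizes both the adjoint state and its distance from the time-invariant solution, so the separate estimate of the adjoint state disappears. Second, coercivity is applied to the reduced gradient, from which the direction is built, and descent follows in two lines. The argument that replaces Lemma 3.3 and the proof of Theorem 3.4 in [3] is contained in Section 3.2.

So that no part of the work is left to a citation, we also prove the Enns–Glover bound. Here we use the known device of estimating the sum and the difference of two trajectories, see Sandberg and Rantzer [10] and Redmann [9]. We apply it to Petrov–Galerkin residuals in the original coordinates, so that neither a minimal realization nor transfer functions are needed. The estimate in Lemma 3.2 is a time-dependent form of the classical bounded perturbation estimate for semigroups [8, Section 3.1]. Measuring the gradient error relative to the approximate gradient is also classical, see Carter [2].

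One qualification concerns the constants. Lemma 3.3 of [3] asserts their existence, and we prove the theorem for every valid choice. The particular formulas displayed in the proof of that lemma omit the norm of $B$ and depend on the unit of time. Taken literally, they make the theorem false. We also prove the theorem with these two points corrected. All references to [3] are to the 2009 preprint.

Section 2 fixes the problem and the notion of descent. Section 3 contains the complete proof. Section 4, which the proof does not use, compares the constants.

## 2 Optimal control problem

We write $|\cdot|$ for the Euclidean and spectral norms. The inner product and norm of vector-valued functions in $L^2(0,T)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. The latter symbol also denotes the induced operator norm.

### 2.1 *Semi-discretized problem*

Consider the minimization of
$$
\mathcal J(u)=\tfrac12\big(Cy-z,\,Q(Cy-z)\big)+\tfrac\alpha2(u,Ru),
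\qquad E\dot y=Ay+N(y)+Bu,\quad y(0)=y_0 .
$$
Here $A\in\mathbb R^{n,n}$, $B\in\mathbb R^{n,m}$, $C\in\mathbb R^{q,n}$, $z\in L^2(0,T)$ and $\alpha>0$. The matrices $E,Q,R$ are symmetric positive definite. The map $N$ is continuously differentiable, which includes the polynomial and bilinear nonlinearities of [3]. We consider controls whose state exists on $[0,T]$.

With $F(y)=N'(y)^\top$, the gradient is $\mathcal J'(u)=\alpha Ru-B^\top p$, where
$$
-E\dot p=\big(A^\top+F(y)\big)p+C^\top Q(z-Cy),\qquad p(T)=0. \tag{1}
$$
Indeed, if $\hat y$ is the derivative of the state in the direction $v$, then $\frac{d}{dt}(p^\top E\hat y)=p^\top Bv+(Cy-z)^\top QC\hat y$, and the left-hand side integrates to zero.

### 2.2 *Descent directions*

As in [3, (36)], $d\ne0$ is a *descent direction* at a control $u$ with $\mathcal J'(u)\neq0$ if, for some $\mu>0$,
$$
-(\mathcal J'(u),d)\ge\mu\,\|\mathcal J'(u)\|\,\|d\|. \tag{2}
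$$

## 3 Balanced truncation descent method

### 3.1 *Balanced truncation*

The time-invariant part of (1), in reversed time, is
$$
E\dot\xi=A^\top\xi+C^\top\eta,\qquad \xi(0)=0. \tag{3}
$$
We assume that it is asymptotically stable, which is the setting of the truncation bound used in [3]. Its Gramians $\mathcal P=XX^\top$ and $\mathcal Q=YY^\top$ solve
$$
E\mathcal PA+A^\top\mathcal PE=-C^\top C,\qquad E\mathcal QA^\top+A\mathcal QE=-BB^\top. \tag{4}
$$
Let $Y^\top EX=U\Sigma V^\top$ be a thin singular value decomposition, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $\sigma_1\ge\dots\ge\sigma_r>0$. The columns $w_i$ of $YU\Sigma^{-1/2}$ and $s_i$ of $XV\Sigma^{-1/2}$ satisfy
$$
w_i^\top Es_j=\delta_{ij},\qquad \mathcal QEs_i=\sigma_iw_i,\qquad \mathcal PEw_i=\sigma_is_i. \tag{5}
$$
For $1\le\ell\le r$, put $W=[w_1,\dots,w_\ell]$, $S=[s_1,\dots,s_\ell]$, $\delta=2(\sigma_{\ell+1}+\dots+\sigma_r)$ and
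$$
\tilde E=W^\top ES=I,\quad \tilde A=S^\top AW,\quad \tilde B=S^\top B,\quad \tilde C=CW,\quad \tilde F=W^\top FS .
$$
Let $\tilde\xi$ solve (3) with the reduced matrices. The following bound is due to Enns and Glover. A reader who accepts it, as [3] does, may go directly to Section 3.2.

**Proposition 3.1** *For every $\eta\in L^2(0,T)$, we have $\|B^\top\xi-\tilde B^\top\tilde\xi\|\le\delta\|\eta\|$.*

*Proof* Put $\mathcal Lv=E\dot v-A^\top v$. For $v,h\in H^1(0,T;\mathbb R^n)$ vanishing at $t=0$, integration and (4) give
$$
2(\mathcal Lv,\mathcal QEv)\ge\|B^\top v\|^2,\qquad 2(\mathcal L\mathcal PEh,h)\ge\|Ch\|^2. \tag{6}
$$
The terms dropped are the nonnegative values of $v^\top E\mathcal QEv$ and $h^\top E\mathcal PEh$ at $t=T$.

For $0\le j\le r$, define $\xi_j=\sum_{i\le j}x_{ji}(t)s_i$ by $\xi_j(0)=0$ and
$$
\rho_j:=\mathcal L\xi_j-C^\top\eta\ \perp\ w_1,\dots,w_j .
$$
By (5), this is the reduced system of order $j$. In particular, $\xi_\ell=S\tilde\xi$.

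The state $\xi$ takes values in $\operatorname{range}\mathcal P=\operatorname{range}X$. Indeed, with $G(t)=e^{tE^{-1}A^\top}E^{-1}C^\top$ we have $\xi=G*\eta$ and $\mathcal P=\int_0^\infty GG^\top dt$. Hence $\mathcal QE(\xi-\xi_r)$ takes values in the range of $\mathcal QEX=YU\Sigma V^\top$, which is spanned by $w_1,\dots,w_r$. Since $\mathcal L(\xi-\xi_r)=-\rho_r$, the first inequality in (6) yields $B^\top\xi=B^\top\xi_r$.

Now let $1\le j\le r$ and $v=\xi_j-\xi_{j-1}$. By (5), we can write $\xi_j+\xi_{j-1}=\mathcal PEh$ with $h(0)=0$, where
$$
\mathcal QEv\equiv\sigma_jx_{jj}w_j,\qquad h\equiv\sigma_j^{-1}x_{jj}w_j\qquad\text{modulo }\operatorname{span}(w_1,\dots,w_{j-1}).
$$
With $\theta=(\rho_{j-1},x_{jj}w_j)$, the two inequalities (6) give
$$
\begin{aligned}
-2\sigma_j\theta&=2(\rho_j-\rho_{j-1},\mathcal QEv)\ge\|B^\top v\|^2,\\
2\sigma_j^{-1}\theta&=2(\rho_j+\rho_{j-1},h)\ge\|Ch\|^2-4(\eta,Ch)\ge-4\|\eta\|^2 .
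\end{aligned}
$$
Thus $\|B^\top(\xi_j-\xi_{j-1})\|\le2\sigma_j\|\eta\|$. Summing over $j=\ell+1,\dots,r$ proves the claim. □

### 3.2 *Convergence analysis*

The method of [3] replaces $p$ by the solution of
$$
-\tilde E\dot{\tilde p}=\big(\tilde A^\top+\tilde F(y)\big)\tilde p+\tilde C^\top Q(z-Cy),\qquad\tilde p(T)=0. \tag{7}
$$
Set $a=|E^{-1}||A|$, $\nu=|E^{-1}|\int_0^T|F(y(t))|\,dt$ and
$$
\kappa(y)=|B||E^{-1}||C||Q|\,(e^\nu-1)\int_0^Te^{at}\,dt. \tag{8}
$$
Define $\tilde\kappa(y)$ in the same way from $\tilde E,\tilde A,\tilde B,\tilde C,\tilde F$.

**Lemma 3.2** *If (3) is asymptotically stable, the solutions of (1) and (7) satisfy*
$$
\|B^\top p-\tilde B^\top\tilde p\|\le\big(\delta|Q|+\kappa(y)+\tilde\kappa(y)\big)\|Cy-z\|. \tag{9}
$$

*Proof* Put $x(t)=p(T-t)$, $\eta(t)=Q(z-Cy)(T-t)$ and $D(t)=E^{-1}F(y(T-t))$. With $M=E^{-1}A^\top$ and $f=E^{-1}C^\top\eta$, variation of constants gives
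$$
\xi(t)=\int_0^te^{(t-\tau)M}f\,d\tau,\qquad x(t)-\xi(t)=\int_0^te^{(t-\tau)M}Dx\,d\tau .
$$
Fix $t$ and define
$$
\psi(s)=\int_0^te^{-a\tau}|f|\,d\tau+\int_0^se^{-a\tau}|D||x|\,d\tau,\qquad 0\le s\le t.
$$
Since $|e^{\tau M}|\le e^{a\tau}$ for $\tau\ge0$, we have $|x(s)|\le e^{as}\psi(s)$. Therefore $\psi'\le|D|\psi$, so $\psi(t)\le e^\nu\psi(0)$ and
$$
|x(t)-\xi(t)|\le e^{at}\big(\psi(t)-\psi(0)\big)\le(e^\nu-1)\int_0^te^{a(t-\tau)}|f(\tau)|\,d\tau .
$$
Young's inequality $\|k*|f|\|\le\|k\|_{L^1}\|f\|$ gives $\|B^\top(x-\xi)\|\le\kappa(y)\|Cy-z\|$. The same estimate applies to the reduced system, with $\tilde\kappa(y)$. Adding these two bounds to that of Proposition 3.1 proves (9). □

**Theorem 3.3** ([3, Theorem 3.4]) *Assume that (3) is asymptotically stable. Let $u_k$ be a control with $\mathcal J'(u_k)\ne0$, state $y_k$ and reduced adjoint state $\tilde p_k$. Let $H_k$ be a bounded operator on $L^2(0,T;\mathbb R^m)$ with $(H_kv,v)\ge c_k\|v\|^2$ for all $v$, where $c_k>0$. Let $\kappa,\tilde\kappa$ be given by (8), or be any other constants for which (9) holds. If*
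$$
\big(\delta|Q|+\kappa(y_k)+\tilde\kappa(y_k)\big)\|Cy_k-z\|\le\frac{c_k(1-\lambda)}{c_k+\|H_k\|}\,\|\alpha Ru_k-\tilde B^\top\tilde p_k\| \tag{10}
$$
*for some $0<\lambda<1$, then $d=-H_k(\alpha Ru_k-\tilde B^\top\tilde p_k)$ is a descent direction at $u_k$. More precisely, (2) holds with $\mu=\lambda c_k/\|H_k\|$.*

*Proof* Write $g=\mathcal J'(u_k)$, $\tilde g=\alpha Ru_k-\tilde B^\top\tilde p_k$, $\varepsilon=\|g-\tilde g\|$ and $\gamma=c_k/\|H_k\|$. By (9) and (10), $(1+\gamma)\varepsilon\le\gamma(1-\lambda)\|\tilde g\|$. Using this and $\|d\|\le\|H_k\|\|\tilde g\|$, we obtain
$$
\begin{aligned}
-(g,d)&\ge c_k\|\tilde g\|^2-\varepsilon\|d\|\ge(\gamma\|\tilde g\|-\varepsilon)\|d\|\\
&\ge\gamma(\lambda\|\tilde g\|+\varepsilon)\|d\|\ge\lambda\gamma\|g\|\|d\| .
\end{aligned}
$$
Finally, $d=0$ would force $\tilde g=0$, hence $\varepsilon=0$ and $g=0$, which is excluded. □

*Remark 3.4* Stability enters only through Proposition 3.1. The theorem therefore holds for any other reduction satisfying that estimate, with the corresponding $\delta$. Moreover, $a$ enters only through $|e^{tM}|\le e^{at}$. If $E=I$ and $A+A^\top$ is negative semidefinite, we may take $a=0$ in (8), and $\kappa$ then contains no exponential of $|A|$.

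## 4 The constants in the descent condition

### 4.1 *Comparison*

Put $\phi=|E^{-1}|\big(\int_0^T|F(y)|^2dt\big)^{1/2}$ and $\omega(b)=\big(\int_0^Te^{2bt}dt\big)^{1/2}$. The constant displayed in the proof of [3, Lemma 3.3] is
$$
\kappa_5=|E^{-1}||C||Q|\,\phi\,\omega(a)\,\omega(a+\phi).
$$
It is derived there for a difference of adjoint states, so a factor $|B|$ is needed to pass to outputs. It also changes with the unit of time. Restoring $|B|$ and evaluating the formula after rescaling $[0,T]$ to $[0,1]$, that is, with $E/T$ in place of $E$, gives
$$
\kappa_5^*=|B||E^{-1}||C||Q|\,\phi\,\omega(a)\,\sqrt T\,\omega\big(a+\phi/\sqrt T\big).
$$
For $T=1$ this is simply $|B|\kappa_5$. Let $\tilde\kappa_5^*$ be the same expression in the reduced matrices.

**Proposition 4.1** *We have $\kappa\le\kappa_5^*$ and $\tilde\kappa\le\tilde\kappa_5^*$. Hence Theorem 3.3 holds with $\kappa_5^*$ and $\tilde\kappa_5^*$.*

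*Proof* Let $b=\phi/\sqrt T$. The Cauchy–Schwarz inequality gives $\nu\le bT$ and
$$
e^\nu-1\le b\int_0^Te^{bt}dt\le\phi\,\omega(b)\le\phi\,\omega(a+b),\qquad\int_0^Te^{at}dt\le\sqrt T\,\omega(a).
$$
Multiplying the two estimates proves the first claim. The reduced case is identical. □

### 4.2 *An example*

We show that neither correction can simply be omitted. For parameters $\beta,\vartheta>0$, take $n=2$, $E=I$, $A=-I$, $Q=R=1$, $z=3$ and
$$
B=\beta\begin{bmatrix}1\\1\end{bmatrix},\quad C=[-1,\ 2],\quad y_0=\begin{bmatrix}0\\1\end{bmatrix},\quad N(v)=v+\vartheta v(1-v)(v^3-6v+3).
$$
Here $N$ acts componentwise, and $-N$ belongs to the polynomial class of [3]. Let $u=0$ and $H_k=I$. Then $y\equiv y_0$, $z-Cy=1$ and $F=\operatorname{diag}(1+3\vartheta,1+2\vartheta)$.

The Gramians are $C^\top C/2$ and $BB^\top/2$. Hence $r=\ell=1$, $\delta=0$, $\tilde A=-1$, $\tilde B=\tilde C=\sqrt\beta$ and $\tilde F=1+\vartheta$. Solving (1) and (7), with $\tau=T-t$, gives
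$$
\mathcal J'(0)=\frac\beta{3\vartheta}\big(e^{3\vartheta\tau}-3e^{2\vartheta\tau}+2\big),\qquad d=\frac\beta\vartheta\big(e^{\vartheta\tau}-1\big).
$$
For fixed $T$ and $\vartheta\to\infty$,
$$
(\mathcal J'(0),d)\sim\frac{\beta^2e^{4\vartheta T}}{12\vartheta^3},\qquad\|d\|\sim\frac{\beta e^{\vartheta T}}{\sqrt{2\vartheta^3}} .
$$
Thus $d$ is an ascent direction for all large $\vartheta$, whatever $\beta$ is. Nevertheless, condition (10), whose right-hand side is $(1-\lambda)\|d\|/2$, holds in each of the following cases.

(i) Fix any $T$ and a large $\vartheta$, and let $\beta\to\infty$. The printed constants $\kappa_5,\tilde\kappa_5$ are $O(\sqrt\beta)$, whether $C$ or $\tilde C$ is used in the second. Since $\|d\|$ is proportional to $\beta$, they eventually satisfy (10).

(ii) Fix $\beta=1$ and $T=1/16$, and let $\vartheta\to\infty$. Then $|B|\kappa_5+|\tilde B|\tilde\kappa_5=O(\vartheta e^{3\vartheta T/4})=o(\|d\|)$. So (10) eventually holds even after the factors $|B|$ and $|\tilde B|$ are restored.

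## 5 Conclusions

- For an asymptotically stable linear part, the descent theorem of [3] follows, with its original angle constant, from the balanced truncation bound, one scalar differential inequality and the Cauchy–Schwarz inequality. The truncation bound itself follows from the two energy inequalities (6).

- The constants printed in [3] must be corrected before condition (10) is used as a test. The constants (8) are valid and no larger than the corrected ones.
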